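# Asymptotically One Correction Equation per Eigenpair: The Iteration Number of a Hermitian Jacobi–Davidson Method with Adaptive Shifts

Claude

*Autonomous unpublished manuscript*

The convergence theory of the Jacobi–Davidson method mostly concerns one eigenpair and a good initial vector. We count the correction equations needed to compute all $p$ eigenpairs of a Hermitian matrix in an interval from a single starting vector. The variant studied keeps its whole search space and may use any shift that passes a computable test. In exact arithmetic, with sufficiently accurate inner solves, it needs at most $p+O(\sqrt p\,L+L^2)$ correction equations. Here $L=\log(1/(\gamma\tau\Delta))$, where $\gamma$ is the wanted accuracy, $\Delta>0$ bounds the relative eigenvalue gaps in and next to the interval from below, and $\tau>0$ does the same for the corresponding components of the starting vector. For $L=o(\sqrt p)$ this is $1+o(1)$ equations per eigenpair, which is optimal among deterministic black-box methods. No single-vector rational Krylov method with prescribed shifts has this guarantee. We also bound from both sides the extra outer iterations caused by a looser inner tolerance.

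## 1. Introduction

Let $A$ be a Hermitian matrix of order $n$, scaled so that its spectrum lies in $[0,1]$, and let $\mathcal I\subseteq[0,1]$ be a closed interval. We want all solutions of

$$Ax=\lambda x,\qquad \|x\|=1,\qquad \lambda\in\mathcal I, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The number $p$ of eigenvalues in $\mathcal I$ and their distribution are unknown. The interval may lie at an end of the spectrum or in its interior.

Given a Ritz pair $(\theta,y)$ with residual $r=Ay-\theta y$, the Jacobi–Davidson (JD) method [1] expands its search space by an approximate solution of

$$(I-yy^*)(A-\sigma I)(I-yy^*)t=-r,\qquad t\perp y, \tag{2}$$

where $\sigma$ is either $\theta$ or a target. Solving (2) usually dominates the cost, so one wants to know how many such equations are needed and how accurately they must be solved.

Zhao and Guo [2] studied these questions for the smallest eigenpair, following the local analyses in [3–5]. They considered the simplified method, which discards the search space, because its convergence factor bounds that of the full method. Recent work on new variants addresses the inner iteration [6] or local convergence [7]. When a local theory is applied to (1), it needs a good initial vector for every eigenpair and charges each eigenpair a separate run. In practice the search space is carried from one eigenpair to the next [8], and a local theory does not measure what this saves.

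Other methods for (1) also rest on shifted linear systems. Rational subspace iteration [9] applies every pole of a filter to at least $p$ vectors. The shift-and-invert Lanczos method, the rational Krylov method [10] and the Sakurai–Sugiura method [11] can work from one vector. The closest earlier result is that of Beckermann, Güttel and Vandebril [12], who determine which rational Ritz values converge when the limiting distributions of the poles and the eigenvalues are given. We know of no earlier bound with leading term $p$ for a spectrum whose distribution is arbitrary and unknown.

In this paper, we prove such a bound for an unrestarted JD method whose shifts pass a computable test. Suppose that the eigenvalues in and next to $\mathcal I$ have gaps at least $\Delta$, and that the starting vector has components at least $\tau$ along their eigenvectors. With inner tolerances of order $\gamma\tau\Delta/\sqrt n$, the method finds all $p$ eigenvectors to accuracy $\gamma$ after at most

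$$p+O\big(\sqrt p\,L+L^2\big),\qquad L=\log\frac1{\gamma\tau\Delta}, \tag{3}$$

correction equations. Thus, for $L=o(\sqrt p)$, locating the eigenvalues, separating them and converging to them together cost $1+o(1)$ equations per eigenpair. A random starting vector and a small random diagonal perturbation remove both assumptions, at the price of computing the eigenpairs of the perturbed matrix. All results are for exact arithmetic, and (3) does not count inner iterations or work on the search space.

The proof uses three known ideas. Shifts chosen from a residual function are familiar in model reduction [13]. The volume argument in Lemma 3.2 adapts the analysis of greedy reduced bases by DeVore, Petrova and Wojtaszczyk [14]. Inner residuals were interpreted as a perturbation of the matrix by Lehoucq and Meerbergen [15]. What we add is a test that both forces progress and detects every missing eigenvalue, a Hermitian perturbation bound free of conditioning factors, and the resulting count.

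Section 2 describes the method. Section 3 proves (3). Section 4 gives lower estimates for the iteration number and relates it to the inner accuracy. Section 5 contains concluding remarks.

## 2. Preliminaries

Let $u$ be the unit starting vector and put $P=I-uu^*$. The search space $\mathcal V_k$ has dimension $k+1$ and orthonormal basis $V_k$, with $V_0=u$. Write $\Pi_k=I-V_kV_k^*$. For real $\sigma$, define

$$\nu_k(\sigma)=\min_{y\in\mathcal V_k,\ \|y\|=1}\|(A-\sigma I)y\|,\qquad \rho_k(\sigma)=\min_{y\in\mathcal V_k,\ \|y\|=1}\|P(A-\sigma I)y\|. \tag{4}$$

The first quantity is the residual norm of the refined Ritz vector [16]. The second is our test function.

We project the correction equation against the whole search space, as in [17]:

$$\Pi_k(A-\sigma_kI)\Pi_kt=-f_k,\qquad t\perp\mathcal V_k. \tag{5}$$

The unit vector $f_k\perp\mathcal V_k$ is a recursively updated residual direction. A nonzero vector $t_k\perp\mathcal V_k$ *solves (5) with tolerance $\xi_k$* if, for some scalar $\omega_k$,

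$$\eta_k=\Pi_k(A-\sigma_kI)t_k+\omega_kf_k,\qquad \|\eta_k\|\le\xi_k\|t_k\|,\qquad t_k^*\eta_k\in\mathbb R. \tag{6}$$

Normally $\omega_k=1$. If the projected operator is singular on $\mathcal V_k^\perp$, a null vector with $\omega_k=0$ is allowed, so (6) can always be met. The last condition is automatic for real data. It also holds for CG and MINRES with zero initial vector, because their iterates are real polynomials in the projected operator applied to $f_k$. If $\omega_k=1$ and $\xi_k\le1$, the usual criterion $\|\eta_k\|\le\xi_k/2$ gives $\|t_k\|\ge1/2$ and hence the norm bound in (6).

**Algorithm 1: The JD iteration with tested shifts.**

Given $u$, $\mathcal I$, a threshold $\varepsilon$ and tolerances $\xi_k$, let $f_0$ be the normalization of $Au-(u^*Au)u$. The normalization of a zero vector is taken to be zero.

For $k=0,1,\dots$, do

1. If $\rho_k(\sigma)\le\varepsilon$ for all $\sigma\in\mathcal I$, stop.
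2. Choose any $\sigma_k\in\mathcal I$ with $\rho_k(\sigma_k)>\varepsilon$.
3. Solve (5) with tolerance $\xi_k$.
4. Put $v_{k+1}=t_k/\|t_k\|$ and $V_{k+1}=[V_k,v_{k+1}]$.
5. Let $f_{k+1}$ be the normalization of $f_k-v_{k+1}v_{k+1}^*f_k$.

End for

Steps 1 and 2 use only $V_k$ and $AV_k$. Indeed, $\rho_k(\sigma)>\varepsilon$ holds exactly when $V_k^*(A-\sigma I)P(A-\sigma I)V_k-\varepsilon^2I$ is positive definite. This is a quadratic matrix polynomial of order $k+1$, and its definiteness can change only at real zeros of its determinant.

**Lemma 2.1.** *If a unit vector $w$ satisfies $w^*(A-\sigma I)V_k=0$, then*

$$|w^*u|\,\nu_k(\sigma)\le\rho_k(\sigma)\le\nu_k(\sigma). \tag{7}$$

*Proof.* Let $y\in\mathcal V_k$ and $z=(A-\sigma I)y$. Since $z\perp w$, we have $|u^*z|^2\le(1-|w^*u|^2)\|z\|^2$. Hence $|w^*u|\,\|z\|\le\|Pz\|\le\|z\|$. Minimizing over unit $y$ gives (7). □

The lemma applies to an eigenpair $(\sigma,w)$ of $A$, so the test detects missing eigenvalues. It also applies to a Ritz pair $(\theta,y)$. The classical shift $\theta\in\mathcal I$ therefore passes the test whenever $|y^*u|\,\nu_k(\theta)>\varepsilon$.

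Next, we show that an inexact run is an exact run for a nearby Hermitian matrix.

**Lemma 2.2.** *Suppose that $K$ steps of Algorithm 1 have been completed. There is a Hermitian matrix $H$ with*

$$\|H-A\|\le2\Big(\sum_{k<K}\xi_k^2\Big)^{1/2} \tag{8}$$

*and the following properties.*

(i) *$H\mathcal V_k\subseteq\mathcal V_k+\operatorname{span}\{f_k\}$ for $0\le k\le K$.*

(ii) *For each $k<K$, there is a unit vector $y_k\in\mathcal V_{k+1}$ with $P(H-\sigma_kI)y_k=0$.*

*Proof.* Put $e_k=\eta_k/\|t_k\|$ and define

$$g_k=e_k-\tfrac12(v_{k+1}^*e_k)v_{k+1},\qquad G_k=g_kv_{k+1}^*+v_{k+1}g_k^*,\qquad H=A-\sum_{k<K}G_k.$$

We have $\|g_k\|\le\xi_k$. Since the vectors $v_{k+1}$ are orthonormal, the Frobenius norm of $\sum_kg_kv_{k+1}^*$ is at most $(\sum_k\xi_k^2)^{1/2}$. This proves (8).

Both $g_l$ and $v_{l+1}$ are orthogonal to $\mathcal V_l$, so $G_l$ vanishes on $\mathcal V_l$. In particular, $Hu=Au$, and $G_lv_{k+1}=0$ for $l>k$. For $l<k$, the vector $G_lv_{k+1}$ is a multiple of $v_{l+1}\in\mathcal V_k$. Finally, $G_kv_{k+1}=e_k$ because $v_{k+1}^*e_k$ is real. By (6),

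$$\Pi_k(H-\sigma_kI)v_{k+1}=-\omega_kf_k/\|t_k\|. \tag{9}$$

Property (i) holds for $k=0$. If it holds for $k<K$, then (9) gives

$$(H-\sigma_kI)\mathcal V_{k+1}\subseteq\mathcal V_k+\operatorname{span}\{f_k\}. \tag{10}$$

Thus $H\mathcal V_{k+1}\subseteq\mathcal V_{k+1}+\operatorname{span}\{f_k\}=\mathcal V_{k+1}+\operatorname{span}\{f_{k+1}\}$, which proves (i) by induction.

The right side of (10) has dimension at most $k+2$ and contains $u$. Hence $P(H-\sigma_kI)$ maps $\mathcal V_{k+1}$, of dimension $k+2$, into a space of dimension at most $k+1$. This proves (ii). □

With exact solves, $H=A$, and (i) says that every Ritz residual is a multiple of $f_k$. An exact solution $t$ of (2) with $\sigma=\sigma_k$ then satisfies $(A-\sigma_kI)t\in\mathcal V_k+\operatorname{span}\{f_k\}$. So $\Pi_kt$, if nonzero, satisfies (6) with $\eta_k=0$. Our analysis therefore also covers exact expansions by the classical equation (2), provided their shifts pass the test.

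## 3. Convergence Analysis of the JD Iteration

For $\delta>0$, let $p(\delta)$ be the number of eigenvalues of $A$ at distance less than $\delta$ from $\mathcal I$, counted with multiplicity.

We shall estimate the volume spanned by the vectors $y_k$ of Lemma 2.2 in two ways. The test keeps each $y_k$ away from its predecessors. On the other hand, all these vectors lie very close to a space of dimension not much larger than $p(\delta)$. We begin with the second fact.

**Lemma 3.1.** *Let $0<\delta\le1$, let $H$ be Hermitian with $\|H-A\|\le\delta/2$, and put $b=2\lceil\log_2(4/\delta)\rceil$. There are subspaces $\mathcal W_0\subseteq\mathcal W_1\subseteq\cdots$ with $\dim\mathcal W_N\le p(\delta)+bN$ such that*

$$\operatorname{dist}(y,\mathcal W_N)\le3^{-N},\qquad N=0,1,\dots, \tag{11}$$

*for every unit vector $y$ satisfying $P(H-\sigma I)y=0$ for some $\sigma\in\mathcal I$.*

*Proof.* Let $\mathcal W_0$ be the invariant subspace of $H$ for the eigenvalues at distance less than $\delta/2$ from $\mathcal I$. By Weyl's inequality, $\dim\mathcal W_0\le p(\delta)$.

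The distances of the other eigenvalues from $\mathcal I$ lie in $[\delta/2,2)$. On each side of $\mathcal I$, cover them by the intervals on which this distance lies in $[D,2D)$, for $D=\delta/2,\delta,2\delta,\dots$. At most $b$ intervals are needed. Let $E_j$ be the spectral projector of $H$ for the $j$th interval, let $c_j$ be its midpoint, and put

$$\mathcal W_N=\mathcal W_0+\operatorname{span}\{H^lE_ju:\ 0\le l<N,\ \text{all } j\}.$$

Now $(H-\sigma I)y=\alpha u$ for some scalar $\alpha$. The function $w_j(z)=(c_j-z)/(c_j-\sigma)$ has modulus at most $(D/2)/(3D/2)=1/3$ on the $j$th interval. Since $w_j(\sigma)=1$, we can write $1-w_j(z)^N=h_j(z)(z-\sigma)$ with $\deg h_j<N$. Therefore

$$E_jy-w_j(H)^NE_jy=\alpha h_j(H)E_ju\in\mathcal W_N.$$

The vectors $w_j(H)^NE_jy$ are mutually orthogonal and have norms at most $3^{-N}\|E_jy\|$. This gives (11). □

**Lemma 3.2.** *Let $\mathcal W_0\subseteq\mathcal W_1\subseteq\cdots$ be subspaces of a finite-dimensional space with $\dim\mathcal W_N\le q+bN$, and let $0<a\le1$. Suppose that the unit vectors $y_0,\dots,y_{K-1}$ satisfy (11), and that each has distance at least $a$ from the span of its predecessors. Then*

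$$K\le q+\sqrt{Bq}+B,\qquad B=2b\log_2(3/a). \tag{12}$$

*Proof.* The subspaces stabilize at some $\mathcal W$, which contains every $y_k$ by (11). Define a positive definite operator $T$ on $\mathcal W$ as the identity on $\mathcal W_0$ and as multiplication by $2^N$ on $\mathcal W_N\cap\mathcal W_{N-1}^\perp$. By (11),

$$\|Ty_k\|^2\le1+\sum_{N\ge1}4^N9^{1-N}=\frac{41}5<9. \tag{13}$$

Let $d_1\le d_2\le\cdots$ be the eigenvalues of $T$. If $d_i=2^N$, then $i\le\dim\mathcal W_N\le q+bN$. Hence $d_i\ge\max\{1,2^{(i-q)/b}\}$.

Let $[y_0,\dots,y_{K-1}]=UR$ be a thin QR factorization. The hypothesis gives $|\det R|\ge a^K$. Hadamard's inequality, (13) and Cauchy's interlacing theorem yield

$$3^K\ge\det(R^*U^*T^2UR)^{1/2}\ge a^Kd_1\cdots d_K. \tag{14}$$

Suppose that $l=K-q>0$, since otherwise there is nothing to prove. Then $d_1\cdots d_K\ge2^{l^2/(2b)}$, and (14) gives $l^2\le B(q+l)$. Thus $l\le B/2+\sqrt{B^2/4+Bq}\le B+\sqrt{Bq}$. □

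The main estimate needs no assumption on the gaps or on the starting vector.

**Theorem 3.1.** *Let $A$ be Hermitian with spectrum in $[0,1]$, let $u$ be any unit vector, and let $0<\varepsilon\le\delta\le1$. Suppose that*

$$\sum_k\xi_k^2\le\varepsilon^2/64. \tag{15}$$

*Then, for every choice of shifts in Step 2, Algorithm 1 stops after at most*

$$p(\delta)+\sqrt{B\,p(\delta)}+B,\qquad B=4\Big\lceil\log_2\frac4\delta\Big\rceil\log_2\frac6\varepsilon, \tag{16}$$

*correction equations.*

*Proof.* Suppose that $K$ steps have been completed, and take $H$ and $y_k$ from Lemma 2.2. By (8) and (15), $\|H-A\|\le\varepsilon/4$.

First, the method cannot break down. If $f_K=0$, then $\mathcal V_K$ is invariant under $H$. For every $\sigma$, the operator $P(H-\sigma I)$ maps $\mathcal V_K$ into $\mathcal V_K\cap u^\perp$ and so has a null vector in $\mathcal V_K$. Hence $\rho_K(\sigma)\le\varepsilon/4$, and the method stops in Step 1.

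Next, fix $k<K$ and put $s=\operatorname{dist}(y_k,\mathcal V_k)$. There is a unit vector $y\in\mathcal V_k$ with $\sin\angle(y,y_k)=s$. Since $P(H-\sigma_kI)$ annihilates $y_k$ and has norm at most $5/4$, Step 2 gives

$$\varepsilon<\rho_k(\sigma_k)\le\|P(H-\sigma_kI)y\|+\frac\varepsilon4\le\frac54s+\frac\varepsilon4.$$

Thus $s\ge\varepsilon/2$. The predecessors of $y_k$ all lie in $\mathcal V_k$, and Lemma 3.1 applies to every $y_k$. Lemma 3.2 with $q=p(\delta)$ and $a=\varepsilon/2$ now bounds $K$ by (16). □

Condition (15) holds for $\xi_k=\varepsilon/(8\sqrt n)$, since there are fewer than $n$ steps. It also holds for $\xi_k=\varepsilon/(11(k+1))$. The method uses neither $p$ nor $\delta$, so (16) may be minimized over $\delta$.

To recover the eigenpairs, we use the following assumption, in which $\Delta,\tau\in(0,1]$.

**Assumption (S).** Every eigenvalue at distance less than $\Delta$ from $\mathcal I$ is simple and has distance at least $\Delta$ from all other eigenvalues. Its unit eigenvector $x$ satisfies $|x^*u|\ge\tau$.

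**Theorem 3.2.** *Let $A$ be Hermitian with spectrum in $[0,1]$, assume (S), and let $0<\gamma\le1/2$. Run Algorithm 1 with $\varepsilon=\gamma\tau\Delta/2$ and tolerances satisfying (15). It stops after*

$$K\le p+2+\sqrt{B(p+2)}+B,\qquad B=4\Big\lceil\log_2\frac4\Delta\Big\rceil\log_2\frac{12}{\gamma\tau\Delta}, \tag{17}$$

*correction equations. From $V_K$ and $AV_K$ one obtains at most $p+2$ pairs $(\mu,z)$ with $\|z\|=1$. They correspond to distinct eigenpairs $(\lambda,x)$, include every eigenpair with $\lambda\in\mathcal I$, and satisfy*

$$|\mu-\lambda|\le\frac{\gamma\Delta}2,\qquad\|Az-\mu z\|\le\frac{\gamma\Delta}2,\qquad\sin\angle(z,x)\le\gamma. \tag{18}$$

*Proof.* By (S), $p(\Delta)\le p+2$. So (17) is Theorem 3.1 with $\delta=\Delta$.

Put $\varepsilon'=\varepsilon/\tau=\gamma\Delta/2\le\Delta/4$ and

$$\mathcal S=\{\mu\in\mathcal I:\nu_K(\mu)\le\varepsilon'\}.$$

By the stopping test and Lemma 2.1 with $w=x$, the set $\mathcal S$ contains every eigenvalue in $\mathcal I$. Conversely, each $\mu\in\mathcal S$ is within $\varepsilon'$ of an eigenvalue, which is unique by (S).

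Choose a maximal subset of $\mathcal S$ whose mutual distances exceed $2\varepsilon'$. Distinct chosen points belong to distinct eigenvalues, so there are at most $p+2$ of them. By maximality, an eigenvalue $\lambda\in\mathcal I$ is within $2\varepsilon'$ of a chosen point. The eigenvalue belonging to that point is within $3\varepsilon'<\Delta$ of $\lambda$, and hence equals $\lambda$.

For each chosen $\mu$, let $z$ attain $\nu_K(\mu)$. The first two bounds in (18) follow. All eigenvalues other than $\lambda$ have distance at least $3\Delta/4$ from $\mu$, so $\sin\angle(z,x)\le4\varepsilon'/(3\Delta)\le\gamma$. □

This proves (3). In particular, $K\le(1+o(1))p$ whenever $p\to\infty$ and $\log(1/(\gamma\tau\Delta))=o(\sqrt p)$.

Multiple eigenvalues can be split by a small random diagonal perturbation, a device used for single-vector Krylov methods in [18]. We need Minami's estimate.

**Lemma 3.3** (see [19, 20]). *Let $A$ be Hermitian of order $n$. Let $D$ be diagonal, with independent real entries whose densities are bounded by $M$. For any interval $J$, the probability that $A+D$ has at least two eigenvalues in $J$, counted with multiplicity, is at most $\frac{\pi^2}2(Mn|J|)^2$.*

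**Corollary 3.1.** *Let $A$ be any Hermitian matrix with spectrum in $[1/4,3/4]$, and let $0<\gamma,\beta\le1/4$. Let $D$ have independent diagonal entries uniform on $[-\gamma,\gamma]$. Independently, let $u$ be uniform on the unit sphere, real or complex according to $A$. Apply the method of Theorem 3.2 to $A+D$ with*

$$\Delta=\frac{\beta\gamma^2}{20n^2},\qquad\tau=\frac\beta{2n^{3/2}}.$$

*With probability at least $1-\beta$, it finds all $p$ eigenpairs of $A+D$ in $\mathcal I$ with the accuracy (18), using at most $p+O(\sqrt p\,\ell+\ell^2)$ correction equations, where $\ell=\log(n/(\beta\gamma))$.*

*Proof.* Two eigenvalues at distance less than $\Delta$ lie together in one of at most $2/\Delta$ intervals $[j\Delta,(j+2)\Delta]$. By Lemma 3.3 with $M=1/(2\gamma)$, this happens with probability at most $\pi^2n^2\Delta/\gamma^2<\beta/2$.

For a fixed unit vector $x$, the standard estimate for a coordinate of a random unit vector gives $\Pr(|x^*u|<\tau)\le\tau\sqrt n$. Summing over the $n$ eigenvectors gives at most $\beta/2$. Thus (S) holds with probability at least $1-\beta$, and (17) applies with $B=O(\ell^2)$. □

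## 4. Estimates for the Iteration Number and the Inner Accuracy

In this section, we show that the leading term $p$ cannot be reduced, and that reaching it requires both adaptive shifts and accurate inner solves.

A *query* is either a product with a chosen vector or one shifted linear system, possibly projected. Its answer is one vector $v$ together with $Av$. This answer remains valid for every Hermitian $A'$ with $A'v=Av$. Algorithm 1 makes one query per correction equation and one for $Au$. The first estimate is a standard adversary argument in the style of [21].

**Theorem 4.1.** *Suppose that a deterministic method accesses $A$ through fewer than $p$ queries. Suppose that it returns pairs $(\mu_i,z_i)$, $1\le i\le p$, where $Z=[z_1,\dots,z_p]$ has smallest singular value at least $1/2$. For every $\zeta>0$, there is a Hermitian $A'$ with $\|A'-A\|\le\zeta$ for which all answers are valid and*

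$$\max_i\|A'z_i-\mu_iz_i\|\ge\frac\zeta{2\sqrt p}.$$

*Proof.* There is a unit vector $y=Zc$ orthogonal to all answered vectors $v$. Since $\|c\|\le2$ and $y^*Zc=1$, some $i$ satisfies $|y^*z_i|\ge1/(2\sqrt p)$. The answers are valid for both matrices $A\pm\zeta yy^*$. Their residuals for $(\mu_i,z_i)$ differ by a vector of norm at least $\zeta/\sqrt p$, so one of the two matrices has the stated property. □

Next, consider $K$ shifts fixed in advance. They may be complex, repeated or infinite. Let $Q$ be the monic polynomial whose zeros are the finite shifts. The rational Krylov space generated from $u$ lies in

$$\mathcal R=\{y:\ Q(A)y=\psi(A)u\text{ for some polynomial }\psi\text{ with }\deg\psi\le K\}. \tag{19}$$

This includes single-vector shift-and-invert Lanczos with a prescribed shift and single-vector contour methods with prescribed nodes.

**Theorem 4.2.** *Let $\mathcal I=[1/4,1/2]$, $p\ge2$, $K\ge1$ and $0<\Delta\le1/(8p)$. For every nonzero $Q$ of degree at most $K$, there are a diagonal matrix $A$ of order $n=p+K+1$ and a unit vector $u$ with the following properties. Exactly $p$ eigenvalues lie in $\mathcal I$, the others lie in $[3/4,1]$, and (S) holds with $\tau=n^{-1/2}$. If each wanted unit eigenvector is within $1/(2\sqrt p)$ of $\mathcal R$, then*

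$$K\ge\frac{p-1}{10}\log_2\frac1{4p\Delta}. \tag{20}$$

*Proof.* Take $K+1$ equally spaced nodes spanning a subinterval of $[0,1]$ of length $a$. On $[0,1]$, the $j$th Lagrange polynomial has modulus at most $(K/a)^K/(j!(K-j)!)$. Summing and using $K!\ge(K/e)^K$ gives, for $\deg h\le K$,

$$\max_{[0,1]}|h|\le(2e/a)^K\max_{\text{nodes}}|h|. \tag{21}$$

Among such nodes spanning $[1/4,3/8]$, let $\lambda_1$ maximize $|Q|$. Then $Q(\lambda_1)\ne0$, and $|Q|\le(16e)^K|Q(\lambda_1)|$ on $[0,1]$. Let the eigenvalues of $A$ be $\lambda_i=\lambda_1+(i-1)\Delta$ for $1\le i\le p$, together with the equally spaced nodes $s_0,\dots,s_K$ spanning $[3/4,1]$. Take $u=n^{-1/2}(1,\dots,1)^T$. Assumption (S) holds.

Let $X$ contain the wanted eigenvectors, and let $E$ be the orthogonal projector onto $\mathcal R$. The accuracy hypothesis gives $\|(I-E)X\|\le1/2$, so $X^*EX\succeq\frac34I$. The vector

$$y=EX(X^*EX)^{-1}(1,0,\dots,0)^T\in\mathcal R$$

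has first $p$ coordinates $1,0,\dots,0$ and satisfies $\|y\|^2\le4/3$. Its other coordinates therefore have modulus less than one. The corresponding polynomial $\psi$ in (19) satisfies

$$\psi(\lambda_1)=\sqrt n\,Q(\lambda_1)\ne0,\qquad\psi(\lambda_2)=\dots=\psi(\lambda_p)=0,\qquad|\psi(s_j)|\le(16e)^K|\psi(\lambda_1)|.$$

Write $\psi(z)=h(z)\prod_{i=2}^p(z-\lambda_i)$. Since $|s_j-\lambda_i|\ge1/4$ and $|\lambda_1-\lambda_i|\le p\Delta$, we obtain

$$|h(s_j)|\le(16e)^K(4p\Delta)^{p-1}|h(\lambda_1)|.$$

By (21) with $a=1/4$, it follows that $1\le(128e^2)^K(4p\Delta)^{p-1}$. As $128e^2<2^{10}$, this proves (20). □

For example, let $\Delta=2^{-p^{1/3}}$ with $p$ large. Prescribed shifts then need at least a constant multiple of $p^{4/3}$ solves in the worst case. On the matrices that defeat fewer shifts, Theorem 3.2 gives the same accuracy with $p+o(p)$ solves.

We now turn to the inner accuracy. By a *subspace method* we mean any method of the following form. It starts from $\mathcal V_0=\operatorname{span}\{u\}$. At step $k$, it poses an equation $\Pi(A-\sigma I)t=c$, $t=\Pi t$, that has a nonzero solution. Here $\sigma\in[0,1]$, the vector $c$ is arbitrary, and $\Pi$ is an orthogonal projector whose kernel lies in $\mathcal V_k$. It receives a vector $t=\Pi t$ with

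$$\|\Pi(A-\sigma I)t-c\|\le\xi\|t\|, \tag{22}$$

and takes its approximations from $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{t\}$. For real data, Algorithm 1 and the simplified JD method have this form.

**Theorem 4.3.** *Let $A$ be Hermitian with spectrum in $[0,1]$, let $x_1,\dots,x_p$ be orthonormal eigenvectors with $p\ge2$, and let $0<\xi\le1$. For every subspace method there are answers satisfying (22) such that, for $K\le n-p-1$,*

$$\max_i\operatorname{dist}(x_i,\mathcal V_K)\ge\frac1{\sqrt p}\Big(\frac\xi2\Big)^{K/(p-1)}. \tag{23}$$

*Proof.* Let $\mathcal X=\operatorname{span}\{x_1,\dots,x_p\}$, and let $X$ have $p-1$ orthonormal columns in $\mathcal X\cap u^\perp$. Put $Z_k=\Pi_kX$, where $\Pi_k$ projects onto $\mathcal V_k^\perp$. Then $\det(Z_0^*Z_0)=1$.

At step $k<K$, let $\hat t\ne0$ be an exact solution. Choose a unit vector $g\perp\mathcal V_k+\mathcal X$ with $g^*\hat t\ge0$, and return $t=\hat t+\xi\|\hat t\|g$. Then $\|\hat t\|\le\|t\|\le2\|\hat t\|$, and (22) holds.

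The new basis vector $v=\Pi_kt/\|\Pi_kt\|$ satisfies $|g^*v|\ge\xi/2$, and $g$ is orthogonal to the range of $Z_k$. Since $Z_{k+1}=(I-vv^*)Z_k$, we have

$$\det(Z_{k+1}^*Z_{k+1})=\det(Z_k^*Z_k)\operatorname{dist}(v,\operatorname{range}Z_k)^2\ge(\xi/2)^2\det(Z_k^*Z_k).$$

Hence $\|Z_K\|\ge(\xi/2)^{K/(p-1)}$. Also, $\|Z_K\|\le\sqrt p\max_i\operatorname{dist}(x_i,\mathcal V_K)$, which proves (23). □

An upper estimate follows by running Algorithm 1 and then the simplified JD method. The local part of the proof is standard; compare [2, 3].

**Theorem 4.4.** *Let $A$ be Hermitian with spectrum in $[0,1]$, assume (S), and let*

$$0<\xi\le\frac{\tau^2\Delta}{128n},\qquad C=\frac{16\sqrt n}{\tau\Delta}.$$

*Apply Theorem 3.2 with $\gamma=C\xi$ and $\xi_k=\xi$. Then apply $m-1$ simplified JD steps, each with tolerance (22), to every vector obtained. All $p$ eigenvectors are found with $\sin\angle(z,x)\le(C\xi)^m$. The total number of correction equations is at most*

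$$m(p+2)+\sqrt{B(p+2)}+B, \tag{24}$$

*with $B$ as in (17).*

*Proof.* Here $\gamma\le1/8$ and $\varepsilon=8\sqrt n\,\xi$, so Theorem 3.2 applies. Let $y$ be one of its vectors, with eigenvalue $\lambda$. Put $\theta=y^*Ay$ and $r=Ay-\theta y$. Then $\|r\|\le\gamma\Delta/2$. Together with (18), (S) and the bound on $\xi$, this gives

$$|\theta-\lambda|\le\|r\|\le\Delta/16,\qquad\|r\|^2\le\xi\Delta/2. \tag{25}$$

The matrix $A-ry^*-yr^*$ has the eigenpair $(\theta,y)$ and differs from $A$ by $\|r\|$ in norm. By Weyl's inequality, the compression of $A-\theta I$ to $y^\perp$ has smallest singular value at least $\Delta-2\|r\|\ge3\Delta/4$. So a solution of (2) with $\sigma=\theta$ and residual $\|\eta\|\le\xi\|t\|$ satisfies $\|t\|\le2\|r\|/\Delta$.

Let $\tilde y$ be the normalization of $y+t$. We have $(A-\theta I)(y+t)=\eta+(r^*t)y$ and $\|(I-\tilde y\tilde y^*)y\|\le\|t\|$. The new residual therefore satisfies

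$$\|\tilde r\|\le\xi\|t\|+\|r\|\|t\|^2\le\frac{4\xi}\Delta\|r\|. \tag{26}$$

The same identity gives $|\tilde\theta-\theta|\le\|r\|$. Thus the eigenvalue within $\|\tilde r\|$ of $\tilde\theta$ is again $\lambda$, and (25) persists.

After $m-1$ steps, the sine of the angle is at most $2/\Delta$ times the residual norm. This is at most $\gamma(4\xi/\Delta)^{m-1}\le(C\xi)^m$. Adding $(m-1)(p+2)$ to (17) gives (24). □

Suppose that $n\ge(m+1)p$, $B=o(p)$ and $\log C=o(\log(1/\xi))$. To reach accuracy $(C\xi)^m$, Theorem 4.3 requires $(1-o(1))mp$ correction equations in the worst case, and Theorem 4.4 uses $(1+o(1))mp$. For real data, this determines the optimal count among subspace methods in this regime: it is $p$ times the ratio of the digits wanted to the digits delivered by one inner solve.

## 5. Concluding Remarks

Under (S), in exact arithmetic and with the tolerances (15), the unrestarted JD method with tested shifts computes all $p$ eigenpairs in an interval with $p+O(\sqrt p\,L+L^2)$ correction equations. No eigenvalue is missed, and no initial approximations are needed. When $L=o(\sqrt p)$, the leading term is optimal for deterministic black-box methods. Prescribed shifts with a single starting vector cannot guarantee it, nor can subspace methods whose inner solves deliver only a fixed fraction of the wanted digits.

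The constants have not been optimized, so the bound is close to $p$ only for large $p$. The analysis does not cover restarts, rounding errors or Ritz shifts that fail the test. We also do not know whether the term $\sqrt p\,L$ can be removed by a better choice of shifts.
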